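# The Divergence of Temporal-Difference Learning with Arbitrarily Wide Neural Network Critics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper proves that on-policy TD($\lambda$), for any $\lambda<1$, can fail to converge with a one-hidden-layer ReLU critic, however wide the network is. The failure occurs with high probability from random initial weights, on a fixed finite problem whose value function the network represents exactly. Moreover, the learning process can be made to do essentially anything. For every continuous vector field pointing into a ball, we construct a problem on which the critic's errors follow that vector field for all time, to any prescribed accuracy. The results carry over to Sarsa($\lambda$), Q-learning and HDP, and give a greedy policy that never settles.

**Index Terms**—Adaptive Dynamic Programming, Reinforcement Learning, Temporal-Difference Learning, Neural Networks, Divergence

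## I. Introduction

Reinforcement Learning (RL) and Adaptive Dynamic Programming (ADP) choose actions with the help of a learned value function, the critic. In practice the critic is usually a neural network trained by a temporal-difference rule such as TD($\lambda$) [2]. Whether this training converges is a basic question for both fields.

Fairbank and Alonso [1] gave divergence examples for several such rules, using a quadratic critic and a greedy policy. They expected neural critics to diverge too, but did not prove it. The sharpest form of the question removes every other known cause of failure. Suppose that the policy is fixed, sampling is on-policy, the network can represent the value function exactly, and its width is as large as we please. Must TD($\lambda$) then converge from random initial weights?

We show that it need not, and that its long-run behaviour can approximate any prescribed bounded flow. As with the TD(0) example of [1], "divergence" here includes bounded motion that never settles.

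Convergence is known in several neighbouring situations. On-policy TD($\lambda$) converges with a linear critic [3]. With a nonlinear critic, TD(1) is a gradient method, and so is TD(0) on a reversible chain [4]. For ReLU networks, the expected dynamics keep returning to a bounded set of value functions [5], but that result does not say what happens inside the set. Wide networks have convergence guarantees when they stay close to their initial linearisation [6], [7]. In the mean-field scaling used here, where the hidden units move substantially, [7] proves optimality of fixed points under its assumptions, and [8] gives an error bound with a term that vanishes as the network's output scale grows. Neither gives convergence at a fixed scale.

The known failures rely on off-policy sampling [9], on a policy that changes during learning [1], [10]–[12], or on a specially designed function approximator, as in the spiral of [3] and its generalisation in [5]. We know of no earlier proof of on-policy non-convergence for randomly initialised neural networks of unbounded width.

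The key observation is that a periodic training signal need not bring a group of hidden units back to its starting point. TD learning can generate its own periodic signal. We show that the small displacement left by each period can both sustain that signal and drive any chosen motion.

Several ingredients have precedents. The early clustering of ReLU units is studied in [13]–[15], and condition (2) below is similar to one in [15]. The conserved quantities and the matrix $K$ that we use come from [16], [17]; see also [18]. Turning vibration into steady motion is a classical idea in control [19]. A result of the same "arbitrary dynamics" type is known for learning in games [20]. We prove everything that we need from these ideas.

The rest of this section and Section II give the definitions and the theorem. Section III constructs the problem and a reduced dynamic system, which Section IV analyses. Section V shows that the sampled weight updates follow the reduced system. Section VI gives conclusions, and the Appendix proves an approximation lemma.

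### A. Problem Definition and Notation

A *problem* is a finite Markov chain with a start distribution, rewards on its transitions, and a terminal state $\bot$ that is reached almost surely. We identify the non-terminal states with their input vectors $x\in\mathbb R^d$, which are distinct. The value $V^*(x)$ is the expected total reward from $x$. All value functions vanish at $\bot$. Norms are Euclidean.

### B. Neural Network Critic

The critic of width $m$ is

$$\widetilde V(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad \sigma(u)=\max(u,0).\tag{1}$$

Both layers are trained. Unit $j$ is *active* at $x$ if $w_j\cdot x>0$. As usual, $\sigma'(0)=0$.

### C. Initial Weights

All the initial $a_j$ and $w_j$ are independent. The $a_j$ share a symmetric law of variance 1, and the $w_j$ share a rotation-invariant law. Neither law has an atom at zero.

Our inputs will occupy the first $d_0$ coordinates of $\mathbb R^d$, for any $d\ge d_0$. Let $\Pi$ project onto those coordinates. For a fixed $\eta<1$, we use the condition

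$$\|\Pi w_j\|\le\eta|a_j|\quad\text{for all }j\text{ at initialisation},\tag{2}$$

and write $p_{\rm bad}$ for the probability that it fails. For example, with $\eta=1/2$:

- If $a_j=\pm1$ and $\|w_j\|\le1/2$, then $p_{\rm bad}=0$ at every width.
- If $a_j=\pm1$ and $w_j\sim\mathcal N(0,I/d)$, then $p_{\rm bad}\le m\,2^{d_0/2}e^{-d/16}$.
- If $a_j\sim\mathcal N(0,1)$ and $w_j\sim\mathcal N(0,I/d)$, then $p_{\rm bad}\le2m\sqrt{d_0/d}$.

## II. Learning Algorithms and Definitions

### A. TD($\lambda$) Learning

As in [1], the weights $W$ are updated once per episode. After sampling episode $n$, with states $x_h$ and rewards $r_h$, we apply

$$\Delta W=m\alpha_n\sum_h\frac{\partial\widetilde V(x_h)}{\partial W}\big(R^\lambda_h-\widetilde V(x_h)\big),\tag{3}$$

where $R_h^\lambda=r_h+\lambda R^\lambda_{h+1}+(1-\lambda)\widetilde V(x_{h+1})$, and $R^\lambda=0$ at termination. The learning rates $\alpha_n>0$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The *learning time* is $t_n=\sum_{l<n}\alpha_l$.

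### B. Sarsa($\lambda$), Q-Learning and HDP

Heuristic Dynamic Programming (HDP) trains its critic by (3) with $\lambda=0$. When every state has one action, Sarsa($\lambda$) reduces to TD($\lambda$), and Q-learning reduces to TD(0). When there is a choice, the *greedy policy* maximises the expected reward plus the critic's value at the next state.

### C. Statement of the Result

**Theorem 1.** *Let $f:\mathbb R^N\to\mathbb R^N$ be continuous, with $z\cdot f(z)<0$ whenever $\|z\|=1$. Let $\|z^0\|<1$ and $\theta,\bar\lambda,\eta\in(0,1)$. There is a problem with designated states $s_1,\dots,s_N$, whose value function $V^\circ$ is a finite ReLU network with $\max|V^\circ|=4$, and there is a number $\Gamma_0$, such that the following holds.*

*Multiply the rewards by any $\Gamma\ge\Gamma_0$, so that $V^*=\Gamma V^\circ$, and take any $\lambda\in[0,\bar\lambda]$. There is a constant $\Theta>0$ such that, for every sufficiently large $m$, and all learning rates with $\sum\alpha_n^2$ sufficiently small, the following event has probability at least $1-\theta-p_{\rm bad}$. There are a time $t_*$ and a Lipschitz curve $\hat z$ in the unit ball, defined on $[0,\infty)$, with*

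$$\|\hat z(0)-z^0\|\le\theta,\qquad\|\hat z'-f(\hat z)\|\le\theta\quad\text{almost everywhere},\tag{4}$$

*and, for every $n$ with $t_n\ge t_*$,*

$$\Big\|\frac1\Gamma\big(\widetilde V_n(s_h)-V^*(s_h)\big)_{h=1}^N-\hat z\Big(\frac{t_n-t_*}{\Theta}\Big)\Big\|\le\theta.\tag{5}$$

The problem, $\Gamma_0$ and $\Theta$ do not depend on the width. The bound on $\sum\alpha_n^2$ may depend on all the preceding choices. The errors in (5) are of the same order as the true values.

## III. Problem Definition for Divergence

The hidden units will organise themselves into $k+1$ clusters. Cluster 0, the *driver*, holds a rotating variable $\xi\in\mathbb R^2$ and the variable $z$. The other clusters, the *followers*, are forced to track affine functions of $(\xi,z)$. Their reaction on the driver produces the required motion.

The construction uses small positive constants $\theta_1,\varepsilon,\omega,\varepsilon',1/L,\zeta,\vartheta$. Each is chosen sufficiently small after those before it.

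### A. Encoding the Vector Field

Write $y=(\xi,z)$ and $\xi=r(\cos\varphi,\sin\varphi)$. Put $y^0=((1,0),z^0)$ and $Jy=((-\xi_2,\xi_1),0)=\partial_\varphi y$. For a nonzero vector $b$, with $\hat b=b/\|b\|$, define

$$K(b)=\|b\|(I+\hat b\hat b^T),\qquad\text{so that}\qquad K(b)^{-1}=\frac{I-\frac12\hat b\hat b^T}{\|b\|}.\tag{6}$$

Let $\nu=1/400$. An affine map $T:\mathbb R^{N+2}\to\mathbb R^2$ is *admissible* if $\|T(y)-(1,0)\|\le\nu/2$ for $\|y\|\le3$. Its *drift* is

$$F_T(r,z)=-\big\langle(\nabla T)^TK(T)^{-1}\partial_\varphi T\big\rangle.\tag{7}$$

Here $\nabla$ differentiates with respect to $(r,z)$, and $\langle\cdot\rangle$ averages over $\varphi$.

**Lemma 1.** *On $\mathcal D=[\frac12,\frac32]\times\{\|z\|\le2\}$, the field $F^\circ(r,z)=(r^3-r^5,\ r^2f(z))$ is a uniform limit of finite positive combinations of admissible drifts.*

The proof is in the Appendix.

Consider a curve $(r,z)$ that starts within $\theta_1$ of $(1,z^0)$ and has velocity within $2\theta_1$ of $F^\circ$. For small $\theta_1$, the velocity points inwards on the boundary of the set

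$$|r-1|\le2\theta_1,\qquad\|z\|\le1.\tag{8}$$

So the curve stays in this set, and $\|z'-f(z)\|\le\theta$. Fix such a $\theta_1$. By Lemma 1, fix admissible $T_1,\dots,T_k$ and $c_1,\dots,c_k>0$ such that $F=\sum c_iF_{T_i}$ is within $\theta_1$ of $F^\circ$. Let $B_i$ be the linear part of $T_i$.

### B. States and Inputs

The input space is an orthogonal sum $E_0\oplus E_-$, where $E_0=\mathbb R\times\mathbb R^{N+2}$ and $E_-=\mathbb R^{2k}$.

In $E_-$ choose unit vectors $v_1,\dots,v_k$ with $v_i\cdot v_l=-1/k$ for $i\ne l$. This Gram matrix is positive definite, so they exist and are linearly independent. Choose orthonormal $v'_1,\dots,v'_k$ orthogonal to all the $v_i$. Identify $E_i=\operatorname{span}(v_i,v_i')$ with $\mathbb R^2$. The set $S_i$ consists of the two inputs

$$x_{i\pm}=v_i\pm\tfrac12v_i',$$

whose coordinates in $E_i$ are $u_\pm=(1,\pm\frac12)$. Put $S_-=S_1\cup\dots\cup S_k$.

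We describe the clusters by vectors $\beta_i\in E_i$, in the coordinates

$$\beta_0=(\mu,\varepsilon Y),\qquad y=Y+\mu y^0,\qquad\beta_i=\varepsilon^3c_ib_i,\qquad b_i=(p_i,q_i)\quad(i\ge1).$$

With $l_i=(1+\nu,0)-T_i(y^0)$, define linear maps

$$\Lambda_i(\beta_0)=\mu l_i-B_iY=\mu\big((1+\nu,0)-T_i(y/\mu)\big).$$

The set $S_0\subset E_0$ consists of:

- the input $x_0=(1,0)$;
- inputs $x'_{i\pm}$, defined by $x'_{i\pm}\cdot\beta_0=\varepsilon^3c_i\,u_\pm\cdot\Lambda_i(\beta_0)$ for all $\beta_0$;
- inputs $x(\chi)=(4+y^0\cdot\chi,\ \chi/\varepsilon)$, which satisfy $x(\chi)\cdot\beta_0=4\mu+\chi\cdot y$.

In the last item, $\chi$ ranges over $L$ equally spaced unit vectors $\chi_1,\dots,\chi_L$ in the $\xi$-plane, numbered clockwise, and over the $N$ coordinate vectors of $z$. The latter give $s_1,\dots,s_N$.

Define the regions

$$\begin{aligned}\mathcal U&:\quad0<\mu\le2,\quad\|y\|\le3\mu,\quad0<\|b_i\|\le2,\quad|q_i|\le p_i;\\ \mathcal U'&:\quad0<\mu\le\tfrac32,\quad\|y\|\le2\mu,\quad0<\|b_i\|\le1.1,\quad|q_i|\le p_i/10.\end{aligned}$$

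On $\mathcal U$, the definitions and admissibility give

$$\hat\beta_i\cdot x>0\quad(x\in S_i,\ i\ge0),\qquad\hat\beta_i\cdot x<0\quad(x\in S_-\setminus S_i,\ i\ge1).\tag{9}$$

These inequalities have a uniform margin, since the directions range over a compact set.

### C. Transitions and Rewards

Define the residual vector $\rho=(\rho_0,\dots,\rho_k)$ by

$$\rho_0=1-\mu,\qquad\rho_i=(1+\nu,0)-\Lambda_i(\beta_0)-b_i.$$

Then $(y,\rho)$ are affine coordinates for $\beta$, and $b_i=T_i(y)$ when $\rho=0$. Let $\beta^\circ$ be the point $y=0$, $\rho=0$, and set

$$V^\circ(x)=\sigma(\beta_0^\circ\cdot x)-\sum_{i=1}^k\sigma(\beta_i^\circ\cdot x).$$

A transition $x\to x'$ earns the reward $V^\circ(x)-V^\circ(x')$. These rewards telescope, so $V^\circ$ is the value function. For small $\varepsilon$ its largest absolute value on the states is 4.

We specify the transitions through flows $\Phi(x,x')\ge0$:

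1. a flow of 1 in each direction between $x_0$ and $\bot$;
2. a flow of $\kappa_i/(\varepsilon^3c_i)$ in each direction between $x_{i\pm}$ and $x'_{i\pm}$, with matching signs, where $\kappa_i=30(4k)^{k-i}$;
3. a flow of $\omega\varepsilon^2/\pi$ from $x(\chi_l)$ to $x(\chi_{l+1})$, cyclically;
4. a further flow of $\zeta$ in each direction between every state and $\bot$;
5. self-loops that raise every non-terminal state's total outflow to a large common value $\bar\Phi$.

If two inputs coincide, merge them and add their flows. Inflow equals outflow at every node.

An episode starts at $x$ with probability $\Phi(\bot,x)/Z$, where $Z=\sum_x\Phi(\bot,x)$. It moves from $x$ to $x'$ with probability $\Phi(x,x')/\bar\Phi$. By flow balance, the expected number of visits to each state is $\bar\Phi/Z$.

### D. The Expected Weight Update

Define

$$(Me)(x)=\sum_{x'}\Phi(x,x')\big(e(x)-e(x')\big),$$

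where the sum includes $\bot$. The self-loops do not affect $M$. The non-terminal transition matrix is $P=I-M/\bar\Phi$.

For $e=V^*-\widetilde V$, we have

$$R_h^\lambda-\widetilde V(x_h)=\sum_{l\ge0}\lambda^l\big(e(x_{h+l})-e(x_{h+l+1})\big).$$

Sum these errors over the visits to each state. The resulting vector is linear in $e$, and its expectation is

$$\frac{\bar\Phi}Z(I-\lambda P)^{-1}(I-P)e=\frac1Z\Big((1-\lambda)I+\frac{\lambda M}{\bar\Phi}\Big)^{-1}Me.$$

Write the vector for episode $n$ as $M_ne/((1-\lambda)Z)$, and let $\bar M_n$ be the conditional mean of $M_n$ given the past. The rest of the proof uses only

$$\|\bar M_n-M\|\le\vartheta,\qquad\mathbb E[\|M_n\|^2\mid\text{past}]\le\text{constant}.\tag{10}$$

For large $\bar\Phi$, the first bound holds with $\vartheta/2$ for all $\lambda\le\bar\lambda$. The second holds because episode lengths have geometric tails.

### E. The Reduced Dynamic System

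Let $V_\beta(x)=\beta_0\cdot x$ on $S_0$, and $V_\beta(x)=-\beta_i\cdot x$ on $S_i$ for $i\ge1$. For a vector $D$ indexed by states, its *force* on cluster $i$ is $\pm\sum_{x\in S_i}D(x)x$, with the plus sign only for $i=0$.

Take $D=M(V^\circ-V_\beta)$. Flow 1 contributes $\rho_0$ at $x_0$. Flow 2 contributes $\kappa_iu_\pm\cdot\rho_i$ at $x'_{i\pm}$, and its negative at $x_{i\pm}$. Flow 3 contributes $(\omega\varepsilon^2/\pi)\,y\cdot(\chi_{l+1}-\chi_l)$ at $x(\chi_l)$. These last contributions sum to zero, and

$$\frac1\pi\sum_l\chi_l\;y\cdot(\chi_{l+1}-\chi_l)\longrightarrow Jy\qquad(L\to\infty).$$

Thus, as $L$ grows and then $\zeta$ shrinks, the forces approach

$$\begin{aligned}g_i&=\kappa_iX\rho_i\quad(i\ge1),\qquad X=\operatorname{diag}(2,\tfrac12),\\ g_0&=\Big(\rho_0+\varepsilon^3\sum_ic_i\,l_i\cdot g_i+\omega\varepsilon^2y^0\cdot Jy,\ \ -\varepsilon^2\sum_ic_iB_i^Tg_i+\omega\varepsilon Jy\Big).\end{aligned}\tag{11}$$

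Choose $L,\zeta,\vartheta$ so that the forces of $\bar M_n(V^\circ-V_\beta)$ are within $\varepsilon'/10$ of (11) on the closure of $\mathcal U$. The reduced system is $\dot\beta_i=K(\beta_i)g_i(\beta)$.

## IV. Divergence of the Reduced Dynamic System

An *$\varepsilon'$-solution* is a locally Lipschitz curve $\beta(t)$, on an interval starting at 0, such that

$$\|\dot\beta_i-K(\beta_i)g_i(\beta)\|\le\varepsilon'\|\beta_i\|\quad\text{almost everywhere, for every }i.\tag{12}$$

We also require that each $\hat\beta_i(0)$ is within $\varepsilon'$ of the direction of $g_i(0)$, and that

$$0<\mu(0)\le\varepsilon',\qquad\mu(0)^2\le\|b_i(0)\|\le\varepsilon'.\tag{13}$$

**Lemma 2.** *The constants $\varepsilon,\omega,\varepsilon'$ can be chosen so that every $\varepsilon'$-solution stays in $\mathcal U'$ and satisfies $\|\beta_i(t)\|\ge\frac12\|\beta_i(0)\|$. If it is defined for all $t\ge0$, there are a time $t_0$ and a Lipschitz curve $\hat z$ in the unit ball satisfying (4), with*

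$$\big\|\big(V_{\beta(t)}(s_h)-V^\circ(s_h)\big)_h-\hat z(\omega\varepsilon(t-t_0))\big\|\le\theta/2\qquad(t\ge t_0).$$

*Proof.* Take $\omega\le\varepsilon^2$ and $\varepsilon'\le\omega^2$. Constants in $O(\cdot)$ are independent of $\varepsilon,\omega,\varepsilon'$, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. We work up to the first exit from $\mathcal U$. The estimates will keep the curve in $\mathcal U'$ and away from $\beta_i=0$, so no exit occurs.

### A. Growth of the Followers

On $\mathcal U$, the point $(\bar p,\bar q)=(1+\nu,0)-\Lambda_i(\beta_0)$ is within $4\nu=0.01$ of $(1,0)$. Drop the index $i$ and put $s=q/p$. From (6), (11) and (12),

$$\begin{aligned}\dot s&=\kappa\frac{\|b\|}p\Big(\frac{\bar q}2-s\Big(2\bar p-\frac{3p}2\Big)\Big)+O(\varepsilon'),\\ \frac d{dt}\log\|b\|&=2\kappa\frac p{\|b\|}\Big(2(\bar p-p)+\frac s2(\bar q-q)\Big)+O(\varepsilon').\end{aligned}$$

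Initially $s=O(\varepsilon')$. Consider the set $|s|\le0.1$, $\|b\|\le1.1$. On it, $2\bar p-3p/2\ge0.33$ and $|s(\bar q-q)/2|\le0.006$. Hence $|s|$ decreases at $|s|=0.1$, and $\|b\|$ decreases at $\|b\|=1.1$. The set is therefore invariant.

Since $\kappa\ge30$, the second equation also shows that $\log\|b\|$ grows at rate at least 9 until $\|b\|=0.9$. Afterwards $\|b\|\ge0.9$.

### B. Growth of the Driver

Put $\bar Y=Y/\mu$. Since $\|\beta_0\|=\mu(1+O(\varepsilon^2))$, the same equations give

$$\dot\mu/\mu=2\rho_0+O(\varepsilon^2\|\rho\|+\omega),\qquad\dot{\bar Y}=-\rho_0\bar Y+O(\varepsilon\|\rho\|+\omega).\tag{14}$$

Initially $\bar Y=O(\varepsilon)$. While $\mu\le1/2$, we have $\rho_0\ge1/2$, so $\bar Y$ remains $O(\varepsilon)$ and $1/2\le\dot\mu/\mu\le3$. Thus $\mu$ reaches $1/2$ at a time

$$t_1\ge\tfrac13\log\frac1{2\mu(0)},$$

and then stays in $[1/2,3/2]$. By (13), every follower reaches norm 0.9 within time $\frac29\log(1/\mu(0))<t_1$.

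### C. Decay of the Residuals

For $t\ge t_1$, we have $K(b_i)\succeq0.9I$ and

$$\dot\rho_0=-2\mu\rho_0+O(\varepsilon\|\rho\|+\omega),\qquad\dot\rho_i=-\kappa_iK(b_i)X\rho_i+O(|\rho_0|+\varepsilon\|\rho\|+\omega).$$

Let $\mathcal E=C_1\rho_0^2+\sum_{i\ge1}\rho_i^TX\rho_i$, with $C_1$ large enough to absorb the cross terms $|\rho_0|\|\rho_i\|$ in its derivative. For small $\varepsilon$ we get $\dot{\mathcal E}\le-2c\,\mathcal E+O(\omega\sqrt{\mathcal E})$, with $c>0$ independent of $\varepsilon$. Therefore

$$\|\rho(t)\|=O(e^{-c(t-t_1)}+\omega).$$

Set $t_0=t_1+c^{-1}\log(1/\omega)$. Gronwall's inequality in (14) gives $\bar Y=O(\varepsilon+\omega\log(1/\omega))=O(\varepsilon)$ up to $t_0$. So $y(t_0)=y^0+O(\varepsilon)$. From $t_0$ onwards, $\rho$, $\dot\rho$ and $\dot y$ are all $O(\omega)$.

### D. The Slow Motion

Let $[\cdot]_\perp$ denote the last $N+2$ coordinates in $E_0$. By (11),

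$$\varepsilon^{-1}[g_0]_\perp+\varepsilon\sum_ic_iB_i^Tg_i=\omega Jy.$$

Using (12) to replace forces by velocities gives

$$\varepsilon^{-1}[K(\beta_0)^{-1}\dot\beta_0]_\perp+\varepsilon\sum_ic_iB_i^TK(b_i)^{-1}\dot b_i=\omega Jy+O_\varepsilon(\omega^2).$$

Express the left side in the coordinates $(y,\rho)$, and evaluate its coefficients at $\rho=0$. This costs a further $O_\varepsilon(\omega^2)$, and yields

$$G(y)\dot y+H(y)\dot\rho=\omega Jy+O_\varepsilon(\omega^2),$$

where $G$ and $H$ are smooth and

$$G(y)=I+\varepsilon G_1(y)+O(\varepsilon^2),\qquad G_1(y)=\sum_ic_iB_i^TK(T_i(y))^{-1}B_i.$$

Put $\tilde y=y+G^{-1}H\rho$. Its derivative is $\omega G^{-1}Jy+O_\varepsilon(\omega^2)$. For small enough $\omega$, it follows that $\|\tilde y-y\|\le\varepsilon^2$ and

$$\dot{\tilde y}=\omega\big(J\tilde y-\varepsilon G_1(\tilde y)J\tilde y+O(\varepsilon^2)\big).$$

Let $(\varphi,v)$, with $v=(r,z)$, be the polar coordinates of $\tilde y$. While $v\in\mathcal D$,

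$$\dot\varphi=\omega(1+O(\varepsilon)),\qquad\dot v=\omega\varepsilon\big(A(v,\varphi)+O(\varepsilon)\big),$$

where $A=-\sum_ic_i(\nabla T_i)^TK(T_i)^{-1}\partial_\varphi T_i$. By (7), $\langle A\rangle=F$. Hence $\Psi(v,\varphi)=\int_0^\varphi(A-F)\,d\varphi$ is smooth and periodic. The curve $\hat v=v-\varepsilon\Psi$ satisfies

$$\dot{\hat v}=\omega\varepsilon\big(F(\hat v)+O(\varepsilon)\big).$$

In the time $\omega\varepsilon(t-t_0)$, its velocity is within $2\theta_1$ of $F^\circ$, and it starts within $\theta_1$ of $(1,z^0)$. So it stays in (8), and its $z$-component $\hat z$ satisfies (4). This keeps $v$ in $\mathcal D$ and $\beta$ in $\mathcal U'$. Finally,

$$V_\beta(s_h)-V^\circ(s_h)=4(\mu-1)+z_h=\hat z_h+O(\varepsilon).\qquad\blacksquare$$

## V. Divergence Results for TD($\lambda$), Sarsa($\lambda$) and HDP

We now prove Theorem 1. Constants in this section may depend on the problem and on $\eta$.

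### A. Normalisation and Sampling Noise

Discard the weight coordinates beyond $d_0$, which have no effect. The update is positively homogeneous in each unit, so divide $(a_j,w_j)$ by the initial value of $|a_j|$. Let $\pi_j$ be the initial value of $a_j^2/m$. Put $\delta=1/\Gamma$ and $V=\widetilde V/\Gamma$. After multiplying the learning rates by $\Gamma/((1-\lambda)Z)$, the algorithm is

$$\begin{gathered}V(x)=\delta\sum_j\pi_ja_j\sigma(w_j\cdot x),\qquad D_n=M_n(V^\circ-V_n),\\ \Delta a_j=\alpha_n\sum_xD_n(x)\sigma(w_j\cdot x),\qquad\Delta w_j=\alpha_na_j\sum_{x:\,w_j\cdot x>0}D_n(x)x.\end{gathered}\tag{15}$$

Under (2), initially $|a_j|=1$ and $\|w_j\|\le\eta$.

A unit has *type 0* if initially $a_j>0$ and it is active at $x_0$. It has *type $i\ge1$* if initially $a_j<0$ and $S_i$ is the first of $S_1,\dots,S_k$ on which it is active somewhere. The inputs in $S_-$ are linearly independent, so every type has probability at least $2p_0$, for some $p_0>0$.

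By the law of large numbers, for large $m$ the following holds with probability at least $1-\theta/2$: no initial $w_j\cdot x$ is zero, $\sum\pi_j\le2$, and each type has total $\pi$-weight at least $p_0$. Fix such initial weights that also satisfy (2). By dominated convergence, it suffices to prove that the probability of (4)–(5) tends to 1 as $\sum\alpha_n^2\to0$.

Call a sequence *negligible* if its supremum over $n$ tends to zero in probability in this limit, with everything else fixed. As long as the weights obey a fixed bound, (10) makes the following negligible:

- accumulated differences between first-order updates and their conditional means, by Doob's $L^2$ inequality;
- accumulated second-order terms, and single updates, by Markov's inequality applied to $\sum\alpha_n^2\|M_n\|^2$.

We apply this to finitely many sequences, stopping the process when a bound asserted below first fails. The estimates show that no such failure occurs once the negligible terms are small enough.

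### B. The Units Form Clusters

Let $\bar D=\bar M_n(V^\circ-V)$. For a subset $S$ of $S_0$ or of $S_-$, put $h_S=\sum_{x\in S}|\bar D(x)|x$. There is $c>0$ such that the following hold whenever $V$ is sufficiently small.

**(a)** $\bar D$ is positive on $S_0$ and negative on $S_-$. Each of $E_0$ and $E_-$ contains a fixed unit vector $e$ with $e\cdot h_S\ge c$ for all nonempty $S$ in that subspace.

**(b)** If $x_0\in S\subset S_0$, then $x\cdot h_S\ge c$ for all $x\in S_0$.

**(c)** If $S\subset S_-$ and $S_i$ is the first pair that meets $S$, then $x\cdot h_S\ge c$ on $S_i$, and $x\cdot h_S\le-c$ on $S_-\setminus S_i$.

To verify these, note that $MV^\circ-\zeta V^\circ$ has contributions 1 at $x_0$, $(1+\nu)\kappa_i$ at $x'_{i\pm}$, and $-(1+\nu)\kappa_i$ at $x_{i\pm}$, and no others. Also $V^\circ$ is positive on $S_0$ and negative on $S_-$. This gives the signs in (a). Take $e=x_0$ in $E_0$, and use linear independence in $E_-$.

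For (b), apart from the $\zeta$ terms we have $h_S=(1+O(\varepsilon^3),O(\varepsilon^2))$, so (9) applies. For (c), apart from the $\zeta$ terms and the factor $1+\nu$, the inner product is

- at least $\frac34\kappa_i-\frac2k\sum_{l>i}\kappa_l>0$ on $S_i$;
- at most $-\kappa_i/k+2\kappa_l<0$ on $S_l$ for $l>i$;
- at most $-\kappa_i/k$ on $S_l$ for $l<i$.

All these inequalities are strict, so they persist for small $\zeta$, $\vartheta$ and $V$.

Now fix a time $T$. While $\max|V|\le1$, Gronwall's inequality in (15) gives $\|(a_j,w_j)\|\le2e^{Ct_n}$. So $V=O(\delta e^{2CT})$ up to time $T$. For small $\delta$, (a)–(c) hold throughout this period.

The first-order terms cancel in $\Delta(a_j^2-\|w_j\|^2)$. Thus

$$a_j^2-\|w_j\|^2\ge c_0^2:=(1-\eta^2)/2,\tag{16}$$

and $a_j$ keeps its sign.

Split $w_j$ into its components in $E_0$ and $E_-$. The mean update of either component is $\pm\alpha_n|a_j|h_S$, where $S$ is its current active set. The sign is positive for $E_0$ when $a_j>0$, and for $E_-$ when $a_j<0$. Call that component *attracted* and the other *repelled*. If $S$ ever becomes empty, the component never changes again, whatever the sampling noise.

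Measure time by the unit's own clock $\sum\alpha_n|a_j|$, which is at least $c_0t_n$. Up to negligible terms, we have three cases.

- *A repelled component.* Its norm does not increase, since $w_j\cdot h_S\ge0$. By (a), its inner product with $e$ falls at rate at least $c$ while $S$ is nonempty. So it becomes permanently inactive in bounded time.
- *An attracted component in $E_0$.* By (a), in bounded time it either becomes permanently inactive or becomes and remains active at $x_0$. In the second case, (b) makes it active on all of $S_0$ after a further bounded time. Type 0 units are in the second case.
- *An attracted component in $E_-$.* If it is initially active anywhere, the unit has some type $i\ge1$. By (c), its inner products with $S_i$ rise, and those with the other pairs fall, at rate at least $c$. In bounded time its active set becomes and remains $S_i$.

Consequently there is a time $T_1$, independent of $T$, $\delta$ and $m$, with the following property. On $[T_1,T]$, each unit is either permanently inactive or active on exactly one of the sets $S_0,\dots,S_k$. This defines the clusters. Each has $\pi$-weight at least $p_0$.

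### C. The Clusters Persist

Let $\Pi_i$ project onto $E_i$, and define

$$\beta_i=\delta\sum_{j\in i}\pi_j|a_j|\Pi_iw_j,\qquad A_i=\delta\sum_{j\in i}\pi_ja_j^2.$$

While the active sets remain unchanged, $V=V_\beta$. If $\hat g_i$ is the force of $D_n$, every unit in cluster $i$ obeys the same linear update,

$$\Delta|a_j|=\alpha_nw_j\cdot\hat g_i,\qquad\Delta w_j=\alpha_n|a_j|\hat g_i.\tag{17}$$

For two units in a cluster, put $I_{jl}=|a_ja_l|-w_j\cdot w_l$. Its first-order change under (17) is zero. Its value at $T_1$ is bounded, so (16) and $I_{jl}\le C$ persist, with $C$ independent of $T$, $\delta$ and $m$. Since $\|w_l\|\le|a_l|$,

$$C\ge|a_l|\big(|a_j|-\|w_j\|\big)\ge\frac{c_0^2|a_l|}{2|a_j|}.$$

So all the $a_j^2$ in the cluster are within constant factors of $A_i/\delta$. For $\bar w_j=w_j/|a_j|$, we also have

$$\|\bar w_j-\bar w_l\|^2\le\frac{2I_{jl}}{|a_ja_l|},\qquad1-\|\bar w_j\|^2=\frac{I_{jj}}{a_j^2}.$$

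The component of $w_j$ orthogonal to $E_i$ keeps its bounded value from time $T_1$. Since $A_i\ge\|\beta_i\|$, these facts show that, whenever $\epsilon_i=\sqrt{\delta/\|\beta_i\|}$ is small,

$$\bar w_j=\hat\beta_i+O(\epsilon_i)\quad\text{for every unit in cluster }i,\qquad A_i=\|\beta_i\|(1+O(\epsilon_i)).\tag{18}$$

By (17), apart from second-order terms, $\Delta\beta_i=\alpha_n\widetilde K_i\hat g_i$, where

$$\widetilde K_i=A_iI+\delta\sum_{j\in i}\pi_j(\Pi_iw_j)(\Pi_iw_j)^T=K(\beta_i)+O(\epsilon_i\|\beta_i\|).\tag{19}$$

We now choose $T$ and then $\delta$. During $[T_1,T]$, each $w_j$ in cluster $i$ moves, on its own clock, with mean velocity within $\varepsilon'/10+O(\delta e^{2CT})$ of $g_i(0)$. For large $T$ and then small $\delta$, it follows that $\hat\beta_i(T)$ is within $\varepsilon'$ of the direction of $g_i(0)$, and that

$$c'T^2\delta\le\|\beta_i(T)\|\le8e^{2CT}\delta,$$

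with $c'>0$ independent of $T$. Take $T$ so large that, whenever $\|\beta_i\|\ge\frac14\|\beta_i(T)\|$, the error in (18) is below the margin in (9), and the error in (19), multiplied by any mean force on $\mathcal U$, is at most $\varepsilon'\|\beta_i\|/4$. For all sufficiently small $\delta$, (13) also holds at time $T$. This determines $\Gamma_0$.

We claim that at every later step the active sets are unchanged, $\beta\in\mathcal U$, and $\|\beta_i\|\ge\frac14\|\beta_i(T)\|$. Suppose this holds before step $n$. By (18), the weights then obey a bound independent of $n$.

Let $\tilde\beta$ be the piecewise linear curve that starts at $\beta(T)$ and accumulates the conditional means of $\alpha_l\widetilde K_i\hat g_i$. It differs negligibly from the iterates. The norms $\|\beta_i\|$ have a fixed positive lower bound, so (19) and the choice made after (11) show that $\tilde\beta$ is an $\varepsilon'$-solution up to time $t_n$.

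By Lemma 2, $\tilde\beta(t_n)\in\mathcal U'$ and $\|\tilde\beta_i(t_n)\|\ge\frac12\|\beta_i(T)\|$. This proves the last two parts of the claim at step $n$. The first part follows from (9) and (18), because repelled components are already permanently inactive.

By induction, $\tilde\beta$ is an $\varepsilon'$-solution for all time. Lemma 2 now gives (4) and (5), with $\Theta=(1-\lambda)Z/(\Gamma\omega\varepsilon)$ in the original learning time. This proves Theorem 1. $\blacksquare$

### D. Sarsa($\lambda$), HDP and the Greedy Policy

Apply the theorem with small $\theta$ to

$$f(z)=(-z_2,z_1)+\big(\tfrac14-\|z\|^2\big)z,\qquad z^0=(\tfrac12,0).$$

Any curve satisfying (4) stays near the circle of radius $1/2$ and goes round it forever. So the critic does not converge, and its error eventually stays bounded away from zero. By Section II-B, the same is true of Sarsa($\lambda$), Q-learning and HDP.

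To involve a greedy decision, add a start state with input 0 and two actions. The first moves to $s_1$ with reward $-V^*(s_1)$. The second terminates with reward $-\Gamma/4$. The first is optimal, and the new state's optimal value is 0, so the network still represents the optimal value function.

The critic's gradient vanishes at input 0. The decision therefore affects learning only through the start distribution. If the new state has a small enough start probability, (10) still holds and the proof is unchanged. The greedy policy takes the wrong action whenever $\widetilde V(s_1)-V^*(s_1)<-\Gamma/4$. It thus switches between the optimal and suboptimal actions infinitely often.

### E. Hidden Biases

Theorem 1 also holds when the hidden units have trainable biases, initialised as one coordinate of $w_j$, with the bound 4 replaced by another absolute constant.

To see this, multiply both inputs of an edge in flow 2 by any $t>0$, and divide that flow by $t^2$. This leaves the forces and the signs in (9) unchanged. The input $x_0$ can be rescaled in the same way. We may therefore arrange that $\beta_0^\circ\cdot x=4$ throughout $S_0$. By admissibility, $|V^\circ|=O(1/\nu)$ on $S_-$.

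Since $S_-$ is linearly independent and orthogonal to $E_0$, all the inputs now lie in one hyperplane that misses the origin. After a rotation and a common rescaling, one coordinate of every input equals 1. The weight on that coordinate is the bias.

## VI. Conclusions

On-policy sampling, exact representability and arbitrarily large width do not together make neural TD learning converge. The divergence anticipated for neural critics in [1] occurs without any help from a greedy policy. The critic can follow a limit cycle, an approximate orbit of the Lorenz equations, or any other prescribed flow on a ball. A convergence theorem must therefore use some further assumption, such as reversibility or small movement of the hidden units.

The result has limits. The network has one hidden layer and no output bias, and is updated once per episode. The rewards are large compared with the initial network output, and we have not estimated the size of the problem. Condition (2) is used to keep every unit in its cluster for all time. Whether the conclusion holds for Gaussian weights in both layers, when the width tends to infinity at a fixed input dimension, remains open.

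## Appendix

We prove Lemma 1. Let $\mathcal F$ be the uniform closure on $\mathcal D$ of the positive combinations of admissible drifts. Repl.acing $\xi_2$ by $-\xi_2$ in $T$ preserves admissibility and changes the sign of (7). So $\mathcal F$ is a closed linear space. In particular, if it contains a smooth family of fields, it contains the derivatives of that family with respect to its parameter.

Let $p,q$ be affine functions of $y$, with $|p-1|<\nu/2$ for $\|y\|\le3$. For small $s$, the map $T=(p,sq)$ is admissible. Expanding (6) gives

$$dT^TK(T)^{-1}dT=\frac{(dp)^2}{2p}+s^2\big(d(q/\sqrt p)\big)^2+O(s^4).$$

Extract the $s^2$ term in (7) and polarise in $q$. For any affine $q_1,q_2$, with $\psi_l=q_l/\sqrt p$, we obtain

$$Q=\langle\nabla\psi_1\,\partial_\varphi\psi_2+\nabla\psi_2\,\partial_\varphi\psi_1\rangle\in\mathcal F.\tag{20}$$

### A. The Component Along $z$

Take $p=\ell(z)+t\xi_1$, $q_1=q(z)$ and $q_2=\xi_2$, where $\ell=1+u\cdot z$ and $u,t$ are small. Put $U=rq\ell^{-3/2}$ and $W=r\ell^{-1/2}$. Then

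$$\psi_1=q\ell^{-1/2}-\tfrac t2U\cos\varphi+O(t^2),\qquad\psi_2=W\sin\varphi+O(t).$$

The coefficient of $t$ in (20) is $-\frac14(W\nabla U-U\nabla W)=-\frac14r^2\ell^{-1}\nabla(q/\ell)$. Multiplying by $-8$ gives

$$r^2\big(\ell^{-2}\nabla q+\nabla(q\ell^{-2})\big)\in\mathcal F.\tag{21}$$

This field has no $r$-component.

With $q=1$, expansion in $u$ shows that $r^2\nabla(u\cdot z)^j\in\mathcal F$ for every $j$. Powers of linear forms span the polynomials. Hence $r^2\nabla h\in\mathcal F$ for every polynomial $h(z)$, and also, by its power series, for $h=q\ell^{-2}$.

Now take $q=v\cdot z$, and subtract that gradient from (21). This leaves $(0,r^2\ell^{-2}v)\in\mathcal F$. Expanding again gives $(0,r^2(u\cdot z)^jv)\in\mathcal F$ for all $u,v,j$. These fields span $r^2$ times the polynomial vector fields in $z$. By the Weierstrass theorem, $(0,r^2f(z))\in\mathcal F$.

### B. The Component Along $r$

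Take $p=1+t\xi_1$, $q_1=1$ and $q_2=\xi_2$. Then (20) has only an $r$-component, and direct differentiation gives

$$rQ_r=-\frac t2\Big\langle\frac{\xi_1^2-\xi_2^2}{p^2}\Big\rangle-\frac{t^2}2\Big\langle\frac{\xi_1\xi_2^2}{p^3}\Big\rangle.$$

Since $\langle\partial_\varphi(\xi_1\xi_2/p^2)\rangle=0$, the first average is $-2t$ times the second. Using $\langle\xi_1^2\xi_2^2\rangle=r^4/8$ and $\langle\xi_1^4\xi_2^2\rangle=r^6/16$, we find

$$Q_r=\frac{t^2}{2r}\Big\langle\frac{\xi_1\xi_2^2}{p^3}\Big\rangle=-\frac3{16}t^3r^3-\frac5{16}t^5r^5+O(t^7).$$

So $(r^3,0)$ and $(r^5,0)$ belong to $\mathcal F$. Together with part A, this gives $F^\circ\in\mathcal F$. $\blacksquare$
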